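# Inference of Gaussian Pulse Couplings in Recurrent Networks of Noisy Integrate-and-Fire Neurons from Fewer Spikes than Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a recurrent network of $N$ noisy leaky integrate-and-fire neurons must be recorded for its couplings to be inferred. The couplings are independent centered Gaussians of variance $A^2/N$, and act instantaneously after a common delay. The refractory period is shorter than the delay, the reset potential is random, and all spike times are observed exactly. For every fixed $A>0$ and every fixed positive noise level, we prove that the smallest relative mean square error tends to zero if and only if the duration $T$ satisfies $T\ln N/N\to\infty$. The $N(N-1)$ couplings can thus be inferred from $o(N^2)$ spikes. The result allows an unobserved, bounded, time-dependent stimulus with a known log-concave prior. With a fixed bounded synaptic kernel instead, $T/N\to\infty$ is necessary. The estimator is the mean of a log-concave posterior; we do not bound its running time.

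## 1 Introduction

The number of neurons that can be recorded together keeps growing, and the number of interactions grows as its square. Recordings cannot be lengthened at the same pace. It is therefore important to know how many spikes are needed to reconstruct a network, whatever the algorithm.

Most guarantees concern models in which spikes are drawn from an intensity (Duarte et al, 2019). The minimal observation time is known, for instance, for sparse and weakly coupled Hawkes processes (Linkerhägner et al, 2026). Strongly recurrent networks are harder, because the inputs of each neuron are correlated by the very couplings one wants to measure (Das and Fiete, 2020).

For Integrate-and-Fire (IF) neurons, the available answers come from counting constraints. Without noise, an inter-spike interval supplies one linear equation on the couplings (Van Bussel, Kriener and Timme, 2011). With weak noise, Monasson and Cocco (2011) noted that a neuron should have fewer parameters than there are contacts between its most likely potential and the threshold. They found the number of contacts to be proportional to the number of spikes. Both counts suggest that $N^2$ couplings require of order $N^2$ spikes at least.

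In the present work we show that the correct scale is $N^2/\ln N$. We consider a fully recorded network with instantaneous, delayed, Gaussian couplings of order $N^{-1/2}$, a refractory period shorter than the delay, and a random reset. The coupling strength and the noise level are arbitrary positive constants, and the activity is not assumed stationary or asynchronous. The gain has a simple origin. Before a spike, the input fluctuates on all time scales, and the potential approaches the threshold on each of them. One spike therefore acts as a number of constraints proportional to $\ln N$.

## 2 Materials and Methods

### 2.1 Definition of the network

The capacitance is set to unity. While neuron $i$ is active, its potential obeys
$$dV_i=\big(-gV_i+I_i(t)\big)dt+\sigma\,dW_i+\sum_{j\ne i}J_{ij}\,dN_j(t-d).\tag{1}$$
The $W_i$ are independent Brownian motions, and $N_j$ counts the spikes of neuron $j$. A spike is emitted when $V_i\ge\theta$. The neuron is then refractory for a time $r$, and inputs arriving up to the end of that period are lost. It restarts from an independent reset value with density $e^{v}$ on $v\le0$. All neurons restart at time $0$, and there are no earlier spikes.

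The couplings $J_{ij}$, $i\ne j$, are independent $\mathcal N(0,A^2/N)$ variables, and $J_{ii}=0$. We write $J_i$ for the $i$th row.

The currents are $I_i(t)=e_i^0(t)+y\cdot e_i(t)$, with known smooth functions $e_i^0,e_i$. The stimulus $y$ is not observed. It is independent of the couplings and noises, and has a known log-concave density. Its dimension is arbitrary, and may be zero or depend on $N$. We require $|I_i(t)|\le I_{\max}$ on the support of $y$.

The parameters $g,\sigma,\theta,A,I_{\max}>0$ and $0<r<d$ are fixed and known. Constants $c,C>0$ may depend on them, and on other constants already chosen, but never on $N$.

Let $\mathcal T$ be the set of all spiking times in $[0,T]$. The inference error is
$$\mathcal E(N,T)=\min_{\hat J}\frac{\mathbb E\sum_{i,j}(\hat J_{ij}(\mathcal T)-J_{ij})^2}{A^2(N-1)} .$$
The minimum is reached by the posterior mean. Ignoring the data gives $\mathcal E=1$.

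### 2.2 Likelihood of the spiking times

The inputs received during $[md,(m+1)d]$ are known at time $md$. Given the past, the neurons therefore evolve independently over this interval. An input triggers a spike with positive probability, so we take densities with respect to Lebesgue measure plus a unit mass at each arrival time. Multiplying the conditional densities of successive intervals, and regrouping by neuron, gives
$$P(\mathcal T|J,y)=\prod_{i,k}p_{i,k}(J_i,y).\tag{2}$$
Here $p_{i,k}$ is the first-passage density for the $k$th interval of neuron $i$, with the recorded inputs held fixed. For the last, unfinished interval it is a survival probability.

Each factor is log-concave, by the argument of Paninski, Pillow and Simoncelli (2004). The potential is affine in the noise, the reset value, $J_i$ and $y$. Survival, and a first crossing at a given arrival time, are defined by linear inequalities. Their probabilities are thus log-concave (Prékopa, 1973; Borell, 1974). At any other time $t$, the density is the flux
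$$\lim_{\delta\to0}\sigma^2\delta^{-2}\,\mathbb P\big(V_i<\theta\text{ up to }t,\ V_i(t)>\theta-\delta\big),$$
which is a limit of log-concave functions.

We may also cut an interval at intermediate times by the Markov property. The resulting kernels are, for the same reason, jointly log-concave in $J_i$, $y$ and the potentials at the cuts.

After integration over $y$, the posterior density $\pi(J)$ is the Gaussian prior times a log-concave function.

### 2.3 Properties of log-concave distributions

We use four published facts.

* **(L1)** If nonnegative functions satisfy $f(\frac{a+a'}2)^2\ge f_0(a)f_1(a')$ for all $a,a'$, then $(\int f)^2\ge\int f_0\int f_1$. This is the Prékopa–Leindler inequality (Prékopa, 1973).
* **(L2)** If $Z\in\mathbb R^p$ has a log-concave density $f$, then $\mathbb E\ln[\max f/f(Z)]\le p$ (Bobkov and Madiman, 2011).
* **(L3)** For log-concave $Z$ and any seminorm, $\mathbb P\big(\|Z\|< t\,(\mathbb E\|Z\|^2)^{1/2}\big)\le Ct$, with $C$ absolute (Latała, 1999; Borell, 1974).
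* **(L4)** Multiplying a Gaussian density by a log-concave function does not increase its covariance matrix (Brascamp and Lieb, 1976).

Let $J'$ be a fresh sample from the posterior. Given $\mathcal T$, the matrices $J$ and $J'$ are independent with density $\pi$. By (L2),
$$\mathcal D=\ln\frac{\pi\big(\frac{J+J'}2\big)^2}{\pi(J)\,\pi(J')}\qquad\text{satisfies}\qquad\mathbb E\,\mathcal D\le2N^2 .\tag{3}$$
We will show that $\mathbb E\,\mathcal D$ is at least of order $NT\ln N$ unless $J$ and $J'$ are close.

### 2.4 The time scales preceding a spike

**Steps.** A *step* starts at a multiple of $d$, which we translate to $0$. Let $\mathcal F_s$ be generated by $J$, $y$, and the noises and resets up to time $s$. Neuron $j$ fires at most once in $(0,r]$. Call this time $s_j$, with $s_j=\infty$ if there is no spike, and put
$$X_j(s)=e^{gs_j}\mathbf 1\{s_j\le s\},\qquad U_i(s)=\sum_jJ_{ij}X_j(s).$$
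If neuron $i$ is active at time $d$, then until its next spike $e^{gs}(V_i(d+s)-\theta)$ equals
$$Y_i(s)=V_i(d)-\theta+\beta_i(s)+U_i(s)+\int_0^se^{gs'}\big(I_i(d+s')-g\theta\big)ds',\tag{4}$$
where $\beta_i(s)=\sigma\int_0^se^{gs'}dW_i(d+s')$. We use (4) to define $Y_i$ on all of $[0,r]$. The spike occurs when $Y_i$ first becomes nonnegative.

**Cells and scales.** The *cells* are the dyadic subintervals of $(0,r]$ of length $h$, where $N^{-1/10}\le h<2N^{-1/10}$. A cell is *late* if it lies in $(r/2,r]$. Let $u_1<\dots<u_L$ be the dyadic lengths between $h^{1/2}$ and $h^{1/4}$. Then $L$ is of order $\ln N$.

For a late cell $(t-h,t]$ and a scale $l$, put
$$K_l=(t-2u_l,\,t-u_l],\qquad a_l=t-\tfrac74u_l,\qquad b_l=t-\tfrac54u_l .$$
Given $\kappa\in(0,1/8)$, the four *probes* are subintervals of $K_l$ of length $\kappa u_l$. Two lie at its ends, and two are centered at $a_l$ and $b_l$. Write $\operatorname{osc}(f;\Delta)$ for the oscillation of $f$ on the closure of $\Delta$. We define a vector and a seminorm by
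$$\xi_l=\frac{X(b_l)-X(a_l)}{\sqrt{u_l}},\qquad
\|J_i\|_l=\frac{\operatorname{osc}(U_i;(t-2u_l,t])}{\sqrt{u_l}}+\sum_{\text{probes }P}\frac{\operatorname{osc}(U_i;P)}{\sqrt{\kappa u_l}} .$$
The vectors $\xi_1,\dots,\xi_L$ have disjoint supports.

**Candidates.** Divide the recording into $n=\lfloor T/3d\rfloor$ *rounds* of three steps. A *candidate* is a triple (neuron $i$, round, scale $l$) with the following property: in the notation of the second step of the round, $i$ is active at time $d$ and fires in $d+\Delta$ for some late cell $\Delta$. This cell attaches to the candidate an interval $K_l$, a vector $\xi$ and a seminorm $\|\cdot\|$. All of them are functions of $\mathcal T$. There are at most $NnL$ candidates.

## 3 Results

### 3.1 Dependence of the inference error on the duration

**Theorem.** *Consider the network of Section 2.1.*

*(a) For all $N\ge2$ and $T\ge1$, $\ \mathcal E(N,T)\ge\exp(-CT\ln N/N)$.*

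*(b) For every $\varepsilon>0$ there is $\alpha<\infty$ such that $\mathcal E(N,\alpha N/\ln N)\le\varepsilon$ for all large $N$.*

*(c) If the inputs in (1) are instead filtered by a fixed, bounded, causal kernel of compact support, then $\mathcal E(N,T)\ge\exp(-CT/N)$.*

The error is nonincreasing in $T$. For model (1), therefore,
$$\mathcal E(N,T)\to0\quad\Longleftrightarrow\quad T\ln N/N\to\infty .$$
A recording contains at most $N(T/r+1)$ spikes. When $N/\ln N\ll T\ll N$, the error and the number of spikes per synapse both tend to zero.

### 3.2 How much information can a spike carry?

We first prove (a). Between two spikes, the freely evolving potential has a density bounded by $C$. This follows from the reset law at short times and from the noise at long times.

Consider a spike at a time $t$ that is not an arrival time. Let $s$ be the latest of the last arrival, the restart, and $t-d$. After the change of variables (4), the potential on $[s,t]$ is a Brownian motion below a Lipschitz barrier. Replace the barrier by a straight line that lies above it and meets it at time $t$. This increases the flux at $t$.

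The first-passage formula for a line, integrated against a bounded initial density, gives at most $C(t-s)^{-1/2}$. If $s$ is the restart, the initial distance to threshold is at least $\theta$, and the bound is $C$. Each spike factor in (2) is thus at most $1$ at an arrival time, and at most $Cw(t)$ elsewhere, with
$$w(t)=1+\sum_{\text{arrivals }s\in[t-d,t)}(t-s)^{-1/2}.$$

We now build a reference measure $P_0$, step by step. For each neuron, draw the number of spikes uniformly in $\{0,\dots,\lceil d/r\rceil\}$. Draw each time from $(w(t)dt+\sum_{\text{arrivals}}\delta_s)/CN$, which has mass at most one. Then $P_0$ is a sub-probability that does not depend on $J$, and $\ln(P/P_0)\le CNT\ln N$. The mutual information obeys
$$\mathrm I(J;\mathcal T)\le\mathrm I(J;\mathcal T|y)\le CNT\ln N .$$
The Gaussian rate-distortion bound, $\mathrm I\ge\frac12N(N-1)\ln(1/\mathcal E)$, gives (a).

For (c), the filtered spike trains $x_j(t)$ are bounded. By Girsanov's theorem, the relative entropy with respect to the uncoupled network is at most $\mathbb E\int_0^T|Jx(t)|^2dt/2\sigma^2$. Since $\mathbb E\|J\|_{op}^2\le C$, we get $\mathrm I\le CNT$, and conclude in the same way. ∎

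### 3.3 Constraints supplied by the recording

Part (b) rests on two statements, in which $T=\alpha N/\ln N$ with $\alpha$ fixed. The first says that the activity explores almost every direction in the space of couplings.

**Proposition 1.** *For every $\varepsilon\in(0,1)$ there are $M$ and $\alpha_1$, independent of $\kappa$, with the following property. For $\alpha\ge\alpha_1$, any fixed $\kappa$, and large $N$, there is a random set $\mathcal A$ of candidates such that:*

*(i) every member has $|\xi|^2\le MN$ and $\|J_i\|\le M$;*

*(ii) if $G_i$ is the sum of $\xi\xi^{\mathsf T}$ over the members belonging to neuron $i$, and $\lambda=nL/M$, then*
$$\mathbb E\sum_i\operatorname{tr}\,(1+G_i/\lambda)^{-1}\le6\varepsilon N^2 .$$

The second says that each scale on which $J$ and $J'$ give different inputs contributes a fixed amount to $\mathcal D$.

**Proposition 2.** *For all $M_1,\eta>0$ there are $\kappa,c>0$ with the following property. Let $\mathcal G$ count the candidates with*
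$$\|J_i\|\le M_1,\qquad\|J_i'\|\le M_1,\qquad|(J_i-J_i')\cdot\xi|\ge1/M_1 .$$
*Then $\mathbb E\,\mathcal D\ge c\,(\mathbb E\,\mathcal G-\eta NnL)-\ln4$ for large $N$.*

Proposition 1 is proved in Appendices A to C, and Proposition 2 in Appendix D.

### 3.4 Accuracy of the inferred couplings

We now prove (b). Suppose that $\alpha\ge\alpha_1$ and $\mathcal E\ge8\varepsilon$, with $N$ large.

Let $\Sigma_i$ be the posterior covariance of $J_i$. By (L4), $\Sigma_i\preceq A^2/N$. Also $\sum_i\mathbb E\operatorname{tr}\Sigma_i=A^2(N-1)\mathcal E$. Since $G_i\succeq\lambda[1-(1+G_i/\lambda)^{-1}]$, Proposition 1 gives
$$\mathbb E\sum_{\mathcal A}\xi^{\mathsf T}\Sigma_i\,\xi\ \ge\ \lambda A^2\big((N-1)\mathcal E-6\varepsilon N\big)\ \ge\ \frac{\varepsilon A^2}{M}\,NnL .$$
Each term is at most $A^2M$. The terms smaller than $\varepsilon A^2/2M$ account for at most half of the right-hand side. With $c_0=\varepsilon/4M^2$, the expected number of the other terms is therefore at least $2c_0NnL$.

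Call a candidate *marked* if
$$\xi^{\mathsf T}\Sigma_i\,\xi\ge\varepsilon A^2/2M\qquad\text{and}\qquad\mathbb E\big[\|J_i\|^2\,\big|\,\mathcal T\big]\le M_2^2 .$$
This depends on $\mathcal T$ only. By (L3), a candidate that violates the second condition has $\|J_i\|\le M$ with conditional probability at most $CM/M_2$. Choose $M_2$ to make this at most $c_0$. The expected number of marked candidates is then at least $c_0NnL$.

Given $\mathcal T$, apply Markov's inequality to $\|J_i\|$ and $\|J_i'\|$, and apply (L3) to $(J_i-J_i')\cdot\xi$. For $M_1$ large enough, each marked candidate is counted in $\mathcal G$ with probability at least $1/2$. Hence $\mathbb E\,\mathcal G\ge c_0NnL/2$.

None of these constants depends on $\kappa$ or $\alpha$. Take $\eta=c_0/4$, and $\kappa$ from Proposition 2. With (3) we obtain
$$2N^2\ge\tfrac14\,c\,c_0\,NnL-\ln4 .$$
Since $nL$ is of order $\alpha N$, this is impossible for large $\alpha$. As $\varepsilon$ is arbitrary, (b) follows. ∎

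## 4 Discussion

### 4.1 Relation to earlier work

Monasson and Cocco (2011) and Ladenbauer et al (2019) approximate the likelihood of IF neurons and validate the inferred couplings numerically. Memmesheimer et al (2014) reconstruct weights from spike trains with a learning rule. The theorem concerns the exact likelihood, and its lower bound applies to every method.

The argument was suggested by the contacts of Monasson and Cocco. Their optimal path is a convex minorant, and the convex minorant of a random walk has a logarithmic number of faces (Sparre Andersen, 1954). Proposition 2 is a counterpart of this count at finite noise. It strengthens the log-concavity found by Paninski, Pillow and Simoncelli (2004) by a fixed amount per time scale.

Rough barriers are known to change first-passage laws (Taillefumier and Magnasco, 2013) and survival exponents (Mallein and Miłoś, 2018). In those studies the barrier is prescribed. Here it is produced by the network, and Appendices A to C show that the dynamics keeps supplying suitable barriers.

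### 4.2 Role of the assumptions

Instantaneous integration is essential, as part (c) shows. The delay provides conditional independence. The random reset and the condition $r<d$ ensure that synchronous volleys cannot keep a neuron permanently refractory; the reset also bounds the density of the potential. We have not proved the theorem without these two conditions, nor for couplings that obey Dale's law.

The constants are not optimized, and the statement is asymptotic. It gives no useful estimate for a few tens of neurons. We also do not claim that the optimal-path procedures reach the scale $N/\ln N$.

### 4.3 Stimuli and unrecorded neurons

The stimulus may be shared by all neurons, and may have more unknown components than there are spikes. It does not alter the scaling, because a bounded current moves the potential by $O(u)$ in a time $u$, whereas the synapses move it by about $\sqrt u$. Unrecorded neurons that interact with the network are not covered, since summing over their spikes need not preserve log-concavity.

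## A Size and regularity of the inputs

For the standard concentration inequalities used below, see Boucheron, Lugosi and Massart (2013).

### A.1 Bounds valid for every spiking pattern

For an ordered set $S$ of neurons, let $O_j(S)$ be the maximum of $|\sum_kJ_{jk}|$ over the initial segments of $S$. Put $\psi(a)=a\ln(e/a)$.

**Lemma 1.** *With probability tending to one, all entries of $J$ are at most $\ln N/\sqrt N$ in modulus, and all rows and columns have norm at most $2A$. Moreover, for all sets $\Gamma$ and all ordered sets $S$,*
$$\sum_{j\in\Gamma}O_j(S)^2\le C|S|\big(\psi(|\Gamma|/N)+\psi(|S|/N)\big),\tag{5}$$
*and the same holds for the transpose of $J$.*

*Proof.* The first claims are Gaussian tail bounds. For (5), let $\Psi$ denote the bracket. Split $S$ into nested partitions, with at most $2^p$ consecutive blocks of size at most $n_p=\lceil|S|2^{-p}\rceil$ at level $p\le\lceil\log_2|S|\rceil$. An initial segment is a union of at most one block per level. Put
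$$\Phi_p=\Big(\sum_{j\in\Gamma}\max_{\text{blocks }b}\Big(\sum_{k\in b}J_{jk}\Big)^2\Big)^{1/2}.$$
This is a $\sqrt{n_p}$-Lipschitz function of $J$, with mean at most $C\sqrt{(p+1)n_p|\Gamma|/N}$. For given sizes, there are at most $e^{(p+1)N\Psi}$ choices of $\Gamma$, $S$ and the partition. Also $N\Psi\ge\ln N$. Gaussian concentration therefore gives $\Phi_p\le C\sqrt{(p+1)n_p\Psi}$ for all choices at once. Summing over $p$ gives (5). ∎

In Appendices A to C we fix such a $J$, and any $y$. In particular,
$$\sum_jO_j(S)^2\le C|S| .\tag{6}$$
By summation by parts, the spikes of $S$ make the input of neuron $j$ oscillate by at most $CO_j(S)$, with or without the weight $e^{gs}$.

We need two facts on the potentials. First, for $r/4\le t\le d$,
$$\mathbb P\big(j\text{ active at }t,\ V_j(t)\in dv\,\big|\,\mathcal F_0\big)\le C\,dv .\tag{7}$$
Indeed, either $j$ has been active since time $0$, or it has evolved freely since one of at most $d/r+1$ restarts. Each case has a bounded density.

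Second, cut time into intervals of length $r$, and attach a reset variable to each neuron and interval. The negative part $V_j(t)^-$ is at most $C\sum_qe^{-gqr}Z_{j,q}$. Here $Z_{j,q}$ is one plus the moduli of the reset value, the noise oscillation and the input oscillation in the $q$th interval before $t$. By (6) and a fourth-moment bound on each of the $O(N)$ intervals, with probability tending to one,
$$\sum_{j\text{ active}}\big(V_j(t)^-\big)^2\le CN\qquad\text{for all }t\le T.\tag{8}$$

### A.2 The predictable part of the input

Given $\mathcal F_0$, the times $s_k$ are independent. Let $\mu_k$ be the law of $s_k$, and $\bar X_k,\bar U_j$ the conditional means of $X_k,U_j$. With auxiliary independent standard Gaussians $\zeta_k$, define
$$H_j(s)=\sum_kJ_{jk}\,\zeta_k\,\bar X_k(s),\qquad\omega_j(\Delta)^2=\operatorname{osc}(\bar U_j;\Delta)^2+\mathbb E_\zeta\operatorname{osc}(H_j;\Delta)^2 .$$

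Consider a group of neurons with $\mu_k(\Delta)\le b$. Draw their spikes in $\Delta$ independently from the measures $\mu_k/b$. The increments of $\bar X_k$ are $b$ times the mean increments of this sample. Apply Jensen's inequality, then (6) for $\bar U$, and Doob's inequality and the column norms for $H$. The group contributes to $\sum_j\omega_j(\Delta)^2$ at most
$$Cb\sum_k\mu_k(\Delta).\tag{9}$$

A dyadic interval $\Delta\subset(r/4,r]$ of length $u$ is *light* if at most $u^{0.9}N$ spikes arrive during $\Delta$, and $\sum_k\mu_k(\Delta)\le u^{0.9}N$. For each $u$, the intervals that are not light have total length at most $2u^{0.1}$.

**Lemma 2.** *If $\Delta$ is light and $u$ is small, then $\mu_k(\Delta)\le Cu^{0.3}$ for all but $u^{1.1}N$ neurons, and $\sum_j\omega_j(\Delta)^2\le CNu^{1.1}$.*

*Proof.* Let $S$ be the set of arrivals, and $\Gamma=\{k:O_k(S)>u^{0.3}\}$. If $|\Gamma|>u^{1.1}N$, then (5) gives $u^{0.6}\le Cu^{0.7}\ln(1/u)$. This is false for small $u$.

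A neuron $k\notin\Gamma$ can fire in $\Delta$ only if its distance to threshold, at the start of $\Delta$ or at a restart inside $\Delta$, is at most $C(u^{0.3}+\operatorname{osc}(W_k;\Delta))$. By (7), and since a restart is at distance at least $\theta$, this has probability at most $Cu^{0.3}$. Now apply (9) to $\Gamma$ with $b=1$, and to its complement with $b=Cu^{0.3}$. ∎

Fix a large $\Lambda$ and a small $u_*\le r/4$. A late cell is *regular* for neuron $j$ if both conditions below hold.

* **(R1)** At time $0$, $j$ is refractory or has $V_j\ge-\Lambda$. Its input oscillates by at most $\Lambda$ during $[0,d]$, and $\omega_j((0,r])\le\Lambda$.
* **(R2)** For each dyadic length $u\in[h,u_*]$, the interval containing the cell and its left neighbor are light, and both have $\omega_j\le u^{0.52}$.

Regularity is $\mathcal F_0$-measurable. When (8) holds, (6), (9), Lemma 2 and Markov's inequality bound the fraction of irregular pairs (neuron, late cell) by
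$$\varrho=C(\Lambda^{-2}+u_*^{0.06}).\tag{10}$$

## B Probability of firing in a regular cell

### B.1 Case of one neuron

**Lemma 3.** *Let $\Delta$ be regular for $j$, and $N$ large. Given $\mathcal F_0$, with probability at least $ch$, neuron $j$ is active at time $d$ and fires in $d+\Delta$. The constant $c$ depends on $\Lambda$ and $u_*$.*

*Proof.* **The initial potential.** There is $\Lambda_1$ such that, for any $\Lambda_2$, the density of $V_j(d)$ is at least $c(\Lambda_2)$ on $[-\Lambda_2,-\Lambda_1]$.

To see this, put $e=(d-r)/3$ and take $D$ large compared with $\Lambda$. Require the noise to stay within $1$ of the path that decreases linearly by $D$ on $[0,e]$ and is constant on $[e,d-e]$. Require the first reset value to lie in $[-D-1,-D]$. This event has probability at least $c$.

On this event, either the neuron is pushed far below threshold by time $e$, or it restarts far below threshold by time $e+r<d-e$. In both cases it then stays silent, and $V_j(d-e)$ lies in a fixed compact interval far below threshold. On $[d-e,d]$ the transition density to $[-\Lambda_2,-\Lambda_1]$ is bounded below. If $\Lambda_1$ is large compared with $\Lambda$, the corresponding bridge avoids the threshold with probability at least $c$.

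**Time reversal.** Let $\Delta=(t-h,t]$ and $R(u)=Y_j(t)-Y_j(t-u)$. As $J_{jj}=0$, the process $R$ is independent of $V_j(d)$ given $\mathcal F_0$. Suppose that
$$R(u)\ge\sqrt h\ \ \text{for }h\le u\le t,\qquad\Lambda_1+\theta+1\le R(t)\le\Lambda_2 .\tag{11}$$
Then an interval of values of $V_j(d)$, of length $\sqrt h$ and inside $[-\Lambda_2,-\Lambda_1]$, gives $0\le Y_j(t)<\sqrt h$. For these values the first passage occurs in $\Delta$. It remains to show that (11) has probability at least $c\sqrt h$.

Put $f(u)=\sqrt h+u^{0.51}$ for $u\ge h$. By regularity, the mean of $R$ is at most $Cf$ in modulus.

**Gaussian replacement.** Break ties between spike times with independent uniform labels. This stretches each atom of the $\mu_k$ into an auxiliary interval, on which $\beta_j$ and $f$ are constant and $\bar U_j,H_j$ are linear. We impose (11) on this extended axis, which only strengthens it.

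Choose a grid of at most $N^6$ points, with gaps at most $N^{-4}$ both in time and in the measure $\sum_k\mu_k$. Outside an event of probability $O(1/N)$, no gap contains two spikes, and $R$ varies by at most $C\ln N/\sqrt N$ in each gap. It thus suffices to impose (11) on the grid, with $2\sqrt h$ in place of $\sqrt h$.

We use Lindeberg's method with a smoothed maximum (Chatterjee, 2005; Chernozhukov, Chetverikov and Kato, 2013). Let $x_k\in\mathbb R^p$ be independent and centered, with $|x_k|_\infty\le m_k$. Let $x_k'$ be independent centered Gaussians with the same covariances. Then, with inequalities read coordinatewise,
$$\mathbb P\Big(\sum x_k\le b\Big)\ge\mathbb P\Big(\sum x_k'\le b-\delta\Big)-C\delta^{-3}(\ln p)^{7/2}\sum m_k^3 .$$
Apply this given $\beta_j$, with $m_k=C|J_{jk}|$ and $\delta=\sqrt h$. The error is $N^{-0.35+o(1)}=o(\sqrt h)$.

Let $Z$ be the centered Gaussian process with the covariance of $R$. It is now enough to prove that, for every constant $a>0$, there is $a'$ with
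$$\mathbb P\big(Z\ge af\text{ on }[h,t],\ Z(t)\le a'\big)\ge c(a)\sqrt h .\tag{12}$$

**A Brownian estimate.** For a standard Brownian motion $B$ and $x>0$,
$$\mathbb P\big(x+B(s)+s^{0.51}>0\text{ on }[0,1]\big)\le Cx .\tag{13}$$
Bounds of this kind go back to Uchiyama (1980). Here is a proof. By the Cameron–Martin formula and integration by parts, the left side is at most
$$\mathbb E\Big[\exp\Big(0.51\,B(1)+0.51\cdot0.49\int_0^1s^{-1.49}B(s)\,ds\Big);\ x+B>0\Big].$$
Brownian motion killed at zero has density $x/\mathcal R(1)$ with respect to the three-dimensional Bessel process $\mathcal R$ started at $x$. Moreover $\mathcal R-x$ is at most the norm of a three-dimensional Brownian motion. Since $\mathbb E\,\mathcal R(1)^{-2}\le C$ and $\int_0^1s^{-0.99}ds<\infty$, the Cauchy–Schwarz inequality gives (13).

**Proof of (12).** Let $H(u)=H_j(t)-H_j(t-u)$, independent of $Z$. Put $\|H\|=\sup_{u\ge h}|H(u)|/f(u)$. By (R1) and (R2), $\mathbb E\|H\|\le C$. As $H$ is Gaussian, all moments of $\|H\|$ are bounded.

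Each $X_k$ jumps at most once, so $\mathbb E[X_k(s)X_k(s')]$ depends only on $\min(s,s')$. Hence $Z+H$ has independent increments, and $Z+H=B(v(u))$. The clock $v$ is continuous on the extended axis, and $\sigma^2u\le v(u)\le C$. Put $v_0=v(h)$ and $v_1=v(t)$.

Start from time $v_0$, and apply (13), rescaled to a duration $\min\{(1+a)^{-100},v_1/2\}$. For $a\ge0$ this gives
$$\mathbb P\big(B(s)\ge-a(\sqrt{v_0}+s^{0.51})\text{ on }[v_0,v_1]\big)\le C(1+a)^{51}\sqrt{v_0}.$$
The bound is trivial if $v_0>v_1/2$. Inserting the weight $e^{B(v_1)}$ only adds a bounded drift and a constant factor. Since $H$ is independent of $Z$, and $\|H\|\le C$ with probability at least $1/2$, it follows that
$$\mathbb E\big[1+e^{Z(t)};\ Z\ge-af\big]\le C(1+a)^{51}\sqrt{v_0}.\tag{14}$$

Let $\phi(a)=\mathbb P(Z\ge-af\text{ on }[h,t])$, for real $a$. By the arcsine law,
$$\mathbb E\,\phi(\|H\|)\ge\mathbb P\big(B\ge0\text{ on }[v_0,v_1]\big)\ge c\sqrt{v_0}.$$
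By (14), large values of $\|H\|$ contribute little to this mean. So $\phi(a_0)\ge c\sqrt{v_0}$ for some constant $a_0$.

Extend $f$ linearly on $[0,h]$, with $f(0)=0$. Then $\int f'^2\le C$, so $f$ is an admissible shift of the reversed noise $\beta_j$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$\phi(a_0)^2\le e^{Cb^2}\phi(a_0+b)\,\phi(a_0-b).$$
Take $b=a+a_0$, and bound $\phi(a_0+b)$ by (14). We obtain $\phi(-a)\ge c(a)\sqrt{v_0}$. By (14) again, imposing $Z(t)\le a'$ removes at most $Ce^{-a'}\sqrt{v_0}$. This proves (12). ∎

### B.2 Case of a group of neurons

**Lemma 4.** *Let $D$ be an $\mathcal F_0$-measurable set of neurons. With conditional probability $1-O(N^{-1/10})$, every late cell $\Delta$ satisfies*
$$\sum_{j\in D}\mathbb P\big(j\text{ fires in }d+\Delta\,\big|\,\mathcal F_d\big)\ge ch\,\#\{j\in D:\Delta\text{ is regular for }j\}-N^{0.85}.$$

*Proof.* Fix $t\le r$. Let $\chi_j$ indicate that $j$ is active at time $d$, and let $M_j=\sup_{[0,t]}Y_j$. For $|z|\le1$ put
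$$F(z)=\sum_{j\in D}\chi_j\,(M_j-z)_+ .$$
Given $\mathcal F_0$, this is a function of the independent noises and resets of the $N$ neurons.

Let $\tau_j$ be a time, possibly a left limit, at which $M_j$ is reached. Let $S$ be the set of $j$ with a positive term, ordered by decreasing $\tau_j$. Resampling neuron $k$, which changes $X_k$ into $X_k'$, decreases $F(z)$ by at most
$$\chi_k(M_k+1)_++\Big|\sum_{j\in S}J_{jk}\big(X_k(\tau_j)-X_k'(\tau_j)\big)\Big| .$$
The last sum involves two initial segments of $S$. By (6), applied to $J$ and to its transpose, the squares of these bounds have total mean at most $CN$. The Efron–Stein inequality gives $\operatorname{Var}F(z)\le CN$.

Let $\nu(t)=\sum_{j\in D}\chi_j\mathbf 1\{M_j\ge0\}$ and $\delta=N^{-1/5}$. Then
$$\frac{F(0)-F(\delta)}\delta\le\nu(t)\le\frac{F(-\delta)-F(0)}\delta .$$
By (7), the means of the two bounds differ by at most $C\delta N$. By Chebyshev's inequality, $\mathbb E[\nu(t)|\mathcal F_d]$ is thus within $CN^{0.8}$ of $\mathbb E[\nu(t)|\mathcal F_0]$, except with probability $CN^{-1/5}$. Take the union over the endpoints of the cells, and apply Lemma 3 to $\nu(t)-\nu(t-h)$. ∎

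## C Exploration of the space of couplings

We prove Proposition 1. Consider one round. A late cell is *rich* if, in the first step, it is regular for all but $\varepsilon N/4$ neurons. All other notation refers to the second step. Put $\nu_i=\sum_j(J_{ij}^2+1/N)\mu_j$, a measure of bounded mass on $(0,r]$.

### C.1 Usable cells

A late cell $(t-h,t]$ is *usable* for neuron $i$ if:

1. it is regular for $i$;
2. $\nu_i((t-u,t])\le\Lambda'u$ for all $u\ge h$;
3. for at least 95% of the scales, the probes have total $\nu_i$-mass at most $\Lambda'\kappa u_l$;
4. for at least 90% of the scales, at least half of the cells of $(a_l,b_l]$ are rich.

Assume (8). Condition 1 fails for at most a fraction $\varrho$ of the pairs (neuron, late cell), by (10). Condition 2 fails for at most a fraction $C/\Lambda'$, by the Hardy–Littlewood inequality. Averaging over cells and scales, and using Markov's inequality, bounds the fractions for conditions 3 and 4 by $C/\Lambda'$ and $C\varrho/\varepsilon+o(1)$. We choose $\Lambda,u_*,\Lambda'$, independently of $\kappa$, so that the total is at most $\varepsilon$.

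The round is *open* for $i$ if at least half of the late cells are usable. All but $4\varepsilon N$ neurons then have at least $n/2$ open rounds.

Neuron $i$ *scores* if it is active at time $d$ and fires in $d+\Delta$ for a usable $\Delta$. By Lemma 3, it scores in an open round with conditional probability at least some $c_1>0$.

### C.2 Inputs preceding usable cells

The next two statements hold for all usable cells at once. They therefore apply to the cell in which the neuron fires.

**(S1)** *There is $M_0$, independent of $\kappa$, such that the following holds with probability $1-o(1)$. In every usable cell, $|\xi_l|^2\le M_0N$ for all scales, and $\|J_i\|_l\le M_0$ for at least 90% of them.*

The first claim follows from condition 2 and Chernoff's bound.

For the second, take $p$ disjoint intervals $\Delta_q$ of length at least $h$, and put $m_q^2=\nu_i(\Delta_q)+|\Delta_q|$. Symmetrize $U_i-\bar U_i$ with independent signs. Given the times $s_j$, distinct intervals involve distinct signs. Lévy's inequality then gives
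$$\mathbb E\exp\sum_q\frac{\operatorname{osc}(U_i-\bar U_i;\Delta_q)}{m_q}\le4^p\,\mathbb E\exp\Big(C\sum_{q,j}\frac{J_{ij}^2\,\mathbf 1\{s_j\in\Delta_q\}}{m_q^2}\Big)\le C^p .$$
The last step uses independence and $J_{ij}^2\le m_q^2$.

Apply this to the intervals $K_l$ together with $(t-u_1,t]$, and then to the probes. Both sums are at most $CL$, except with probability $h^2$. This allows a union over the cells.

The interval $(t-2u_l,t]$ is the union of $(t-u_1,t]$ and $K_1,\dots,K_l$, whose lengths form a geometric sequence. By regularity, $\bar U_i$ oscillates on it by at most $Cu_l^{0.52}=o(\sqrt{\kappa u_l})$. Hence the sum of $\|J_i\|_l$ over the scales of condition 3 is at most $C\sqrt{\Lambda'}L$. Markov's inequality over the scales proves (S1).

**(S2)** *Let $0\preceq Q\preceq1$ be known at the start of the round, with $\operatorname{tr}Q\ge\varepsilon N$. With probability $1-o(1)$, in every usable cell, $\xi_l^{\mathsf T}Q\,\xi_l\ge c_2N$ for at least 90% of the scales.*

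The set $D=\{j:Q_{jj}\ge\varepsilon/2\}$ has at least $\varepsilon N/2$ elements. Apply Lemma 4 to $D$ in the first step. For the scales of condition 4, the probabilities $p_j=\mu_j((a_l,b_l])$ satisfy $\sum_{j\in D}p_j\ge cNu_l$.

By regularity and Lemma 2, at most $Cu_l^{1.1}N$ of the $p_j$ exceed $1/2$. Therefore
$$\mathbb E\big[\xi_l^{\mathsf T}Q\,\xi_l\,\big|\,\mathcal F_0\big]\ge\frac1{u_l}\sum_jQ_{jj}\,p_j(1-p_j)\ge2c_2N .$$
Now $\sqrt{u_l}\,|Q^{1/2}\xi_l|$ is a convex, 1-Lipschitz function of independent bounded variables. By Talagrand's inequality it has sub-Gaussian fluctuations of order one, while its root mean square is at least $c\sqrt{Nu_l}$. A union over cells and scales proves (S2).

### C.3 Accumulation over the rounds

Whenever neuron $i$ scores, we put in $\mathcal A$ those of its $L$ candidates that have $|\xi|^2\le M_0N$ and $\|J_i\|\le M_0$. This gives (i) for any $M\ge M_0$. For (ii) we use the determinant argument of Lai and Wei (1982).

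Let $E_m$ be the contribution of round $m$ to $G_i/\lambda$, and let $Q_m=(1+\sum_{m'<m}E_{m'})^{-1}$. The vectors of one round are orthogonal, so $E_m\preceq M_0N/\lambda$. Given $M$, choose $\alpha_1$ so that this is at most one. Then
$$\frac12\sum_m\operatorname{tr}(Q_mE_m)\le\ln\det(1+G_i/\lambda)\le N\ln(1+M_0M).\tag{15}$$

The number of scores differs from the sum of their conditional probabilities by a martingale of variance at most $n$. The expected number of rounds in which (S1) fails, or (S2) fails for $Q_m$, is $o(n)$. So, outside an event of probability $o(1)$, a neuron with at least $n/2$ open rounds scores without failure in at least $c_1n/4$ rounds.

Suppose that such a neuron has $\operatorname{tr}(1+G_i/\lambda)^{-1}\ge\varepsilon N$. Then $\operatorname{tr}Q_m\ge\varepsilon N$ for every $m$. Each of these rounds therefore has $\operatorname{tr}(Q_mE_m)\ge c_2NL/2\lambda$, and (15) gives
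$$c_1c_2M/16\le\ln(1+M_0M).$$
We choose $M\ge M_0$ so large that this is false.

The trace is thus below $\varepsilon N$ except for an expected fraction at most $4\varepsilon+o(1)$ of the neurons. The term $o(1)$ includes the failure of Lemma 1 or of (8). The trace never exceeds $N$, so (ii) follows. ∎

## D Strict concavity of the likelihood

We prove Proposition 2.

### D.1 Distance to the threshold

Call a candidate *bad* if, at one of the two ends of $K_l$,
$$-Y_i\notin\big[\sqrt{u_l}/M',\ (M'+\|J_i\|)\sqrt{u_l}\big].$$
We claim that the expected number of bad candidates is at most $\eta NnL/4$, for some $M'$ independent of $\kappa$.

Condition on $\mathcal F_d$ and fix a late cell. Given the earlier values, $Y_i$ has density at most $C/\sqrt{u_l}$ at each end of $K_l$. The probability that $|Y_i|$ is below the lower limit at $\eta L/40$ or more of the $L+1$ endpoints is thus at most $2^{L+1}(C/M')^{\eta L/40}$. This is less than $h^2$ for large $M'$.

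If the neuron fires in the cell, then $-Y_i$ on $K_l$ is at most the oscillation of $Y_i$ on $(t-2u_l,t]$. The input contributes at most $\|J_i\|\sqrt{u_l}$, and the current $O(u_l)$. Decomposing into the disjoint intervals used in (S1) gives
$$\sum_l\operatorname{osc}\big(\beta_i;(t-2u_l,t]\big)/\sqrt{u_l}\le CL,$$
except with probability $h^2$. The upper limit then fails for at most $CL/M'$ scales. A union over the cells proves the claim.

### D.2 Contribution of one scale

For a barrier $\gamma$ on $[0,1]$, let $q(\gamma)$ be the probability that a standard Brownian bridge stays below it.

**Lemma 5.** *Let $|\gamma|\le M_3$, and let $\gamma\ge\delta$ within distance $\kappa/4$ of $0$ and of $1$. Suppose that $\gamma$ oscillates by at most $\delta/10$ within distance $\kappa/4$ of some $\rho\in[\frac18,\frac78]$. If $\gamma'(\rho)\le\gamma(\rho)-\delta$, then*
$$q\Big(\frac{\gamma+\gamma'}2\Big)^2\ge e^{c}\,q(\gamma)\,q(\gamma'),\qquad c=c(M_3,\delta,\kappa)>0 .$$

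*Proof.* We may assume $q(\gamma')>0$. Let $f_0,f_1,f$ be the densities of the bridge at time $\rho$, restricted to survival below $\gamma$, $\gamma'$ and their average. The conditional survival probability is jointly log-concave in the position and the barrier. The Gaussian factor has variance at most $1/4$. Hence
$$f\Big(\frac{x+x'}2\Big)\ge\sqrt{f_0(x)f_1(x')}\;e^{(x-x')^2/2}.$$

Let $x(p),x'(p)$ be the quantile functions of the normalized $f_0,f_1$. As in the transport proof of (L1), change variables to $(x(p)+x'(p))/2$, and bound its derivative below by the geometric mean. This gives
$$\int f\ge\sqrt{q(\gamma)q(\gamma')}\int_0^1e^{(x(p)-x'(p))^2/2}\,dp .$$

We always have $x'(p)\le\gamma(\rho)-\delta$. Now consider a piecewise linear path that equals $-M_3-1$ outside the three neighborhoods, returns to $0$ at both ends, and peaks at $\gamma(\rho)-\delta/3$ at time $\rho$. With probability at least $c$, the bridge stays within $\min(\delta,1)/10$ of this path. It then survives below $\gamma$, and exceeds $\gamma(\rho)-\delta/2$ at $\rho$. So $x(p)-x'(p)\ge\delta/2$ on a set of measure at least $c$. ∎

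Consider a candidate, with $K_l=(a,b]$. Let $v$, of order $u_l$, be the variance of the increment of $\beta_i$ over $K_l$. Let $\rho(s)$ be the fraction of $v$ accumulated up to time $s$. Let $F$ be the sum of the last two terms of (4).

The kernel that takes $Y_i$ from $z_a$ to $z_b$ without a spike is $(2\pi v)^{-1/2}e^{-w^2/2}q(\gamma)$, where
$$w=\frac{z_b-z_a-F(b)+F(a)}{\sqrt v},\qquad\gamma(\rho(s))=-\frac{z_a+F(s)-F(a)}{\sqrt v}-w\rho(s).$$
Both $w$ and $\gamma$ are affine in $(z_a,z_b,J,y)$.

Take two configurations, with couplings $J$ and $J'$. Suppose that the candidate is counted in $\mathcal G$ and is bad in neither. The currents contribute only $O(u_l)$ to the increments of $F$. So there are $M_3$ and $\delta$, independent of $\kappa$, such that for large $N$:

* $|w|,|w'|,|\gamma|,|\gamma'|\le M_3$;
* both barriers are at least $2\delta$ at $0$ and at $1$;
* both barriers oscillate by at most $M_3\sqrt\kappa$ on each probe;
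* the increments of $F$ and $F'$ over $(a_l,b_l]$ differ by at least $4\delta\sqrt v$.

Choose $\kappa$ with $M_3\sqrt\kappa\le\delta/10$. If $|w-w'|\ge2\delta$, the Gaussian factor gains $e^{\delta^2}$. Otherwise $|\gamma-\gamma'|\ge\delta$ at $\rho(a_l)$ or at $\rho(b_l)$, and Lemma 5 applies, possibly after exchanging the barriers. In both cases, the squared kernel at the average configuration is at least $e^c$ times the product of the two kernels.

### D.3 Summation over the candidates

Cut the likelihood (2) at the ends of the intervals $K_l$ of all candidates. This writes $\pi(J)$ as an integral over $y$ and the potentials at the cuts. Every factor of the integrand is jointly log-concave.

Let $b(J)$ be the expected number of bad candidates given $\mathcal T$ and $J$. By Markov's inequality, restricting the integral to configurations with at most $2b(J)$ bad candidates retains at least half of it. Restrict the integral for $J'$ in the same way.

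For any two retained configurations, at least $\mathcal G-2b(J)-2b(J')$ kernels gain the factor $e^c$, and no other factor loses. By (L1),
$$\mathcal D\ge c\,\big(\mathcal G-2b(J)-2b(J')\big)-\ln4 .$$
Finally, $\mathbb E\,b(J')=\mathbb E\,b(J)\le\eta NnL/4$ by Section D.1. Taking expectations proves Proposition 2. ∎
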